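# On the Convergence of Stochastic Gradient Descent with Robust Losses under Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for Stochastic Gradient Descent (SGD) with bounded nonconvex losses rest on the assumption that the training objective is strongly convex around the local minimizer being approached. We remove this assumption. Consider the Smooth Ramp Loss or the Reversed Gompertz Loss, and *any* distribution of bounded instances and noisy labels. Once the sample size $n$ exceeds a polynomial in the dimension and the inverse regularization parameter, a polynomial-time initialization locates an exact local minimizer of the training objective with curvature at least $n^{-1/2-\varepsilon}$. From there, SGD converges at rate $\mathcal O(1/T)$ with polynomial constants. The guarantee concerns the unperturbed objective and needs no extra data. The exponent $1/2$ is optimal. On worst-case training sets, finding a local minimizer is PLS-hard, so independent sampling by itself makes the problem tractable. The result follows from a general theorem on smooth nonconvex empirical risks.

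## 1 Introduction

SGD is the standard way to train large classifiers, because each update uses a single example. When labels are noisy, an unbounded loss gives mislabeled examples a large influence. Han, Tsang and Chen [1] therefore proposed running SGD on smooth bounded losses, and stated an $\mathcal O(1/T)$ rate of convergence to a local minimizer.

However, bounded losses are nonconvex. The rate in [1] needs Augmented Restricted Strong Convexity (ARSC), that is, strong convexity in a ball around the minimizer. This property does not follow from the shape of the loss. We give a two-point training set on which it fails at the only critical point. Even when a suitable ball exists, an algorithm still has to find it, and we show that this can be as hard as any polynomial local search problem.

This raises a question: *can ARSC be obtained, rather than assumed, with no knowledge of the data distribution or the label noise?* We show that it can, provided only that sufficiently many examples are drawn independently.

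Our idea is to exploit the sampling fluctuation of the objective. Suppose that an objective changes slowly and randomly while an algorithm tracks a local minimizer. Whenever the minimizer is nearly flat, the next change lets the algorithm lower the objective appreciably. The objective is bounded, so flatness must be rare.

The obstacle is that we have only one training set. Its fluctuation may be discrete, its law on function space is unknown, and it cannot be resampled. We therefore hold out a small part of the data and run the process with simulated replacements for that part. The real examples enter only in the last rounds. We prove that the algorithm cannot detect this substitution, and that the minimizer it finds is stable enough to survive the discreteness of the sample.

Our contributions are as follows.

1. We give a polynomial-time algorithm that finds an exact, strongly convex local minimizer of a smooth empirical risk. The population risk may be degenerate or flat (Theorem 1).
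2. We show that the algorithm's hypotheses hold for both losses of [1] under every distribution. This gives the $\mathcal O(1/T)$ rate with no assumption on the landscape or the noise (Theorem 2).
3. We show that the curvature exponent is optimal, and that the problem is PLS-hard without independent sampling (Theorem 3).

## 2 Related Works

First, our work concerns the convergence of nonconvex SGD. Polynomial-time convergence to a local minimizer is known under a quantitative strict saddle property [2, 3]. Local rates are known near nondegenerate minimizers [4]. Łojasiewicz inequalities give convergence for analytic objectives, with exponents and constants that depend on the instance [5]. The closest result is that of Mei, Bai and Montanari [6]. They prove that the empirical risk inherits nondegeneracy from a strongly Morse population risk, and they analyze classification under a well-specified model. We require no nondegeneracy of the population Hessian: the curvature that we find may be created entirely by the sample. Our fluctuation condition resembles the one that Daneshmand et al. [7] impose along directions of negative curvature. We need it along flat directions, and we prove it for robust losses.

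Second, our work concerns the complexity of local optimization, which is hard in the worst case [8–11]. Smoothed analysis avoids hard instances by adding continuous noise to the input [12, 13]. Cortild and Cartis [14] recently applied it to continuous optimization by adding a random quadratic to the objective. Our guarantee is for the given objective, and the distribution may have finite support.

Finally, we borrow several ideas. Perturbing or reweighting the data during local search is an established heuristic [15, 16]. For *global* minimizers, the rarity of near-ties under random perturbation underlies [13, 17]. Our simulated data are a Gaussian multiplier bootstrap [18]. The comparison with real data uses Lindeberg's method, with the accumulated Gaussian acting as a smoother as in [19, 20]. It is related in purpose to sample amplification [21], and its noisy queries recall adaptive data analysis [22]. Our stability test combines third-order descent [23] with the local norms of self-concordance [24].

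## 3 Exact Local Minimizers from Independent Samples

We begin with definitions, then present the algorithm and its guarantees. All proofs are in the supplementary materials.

### 3.1 Notations and Definitions

Let $\xi_1,\dots,\xi_n$ be independent examples from a distribution $\mathcal P$. For $w\in\mathbb R^d$, write
$$g_i(w)=g(w;\xi_i),\qquad G(w)=\frac1n\sum_{i=1}^n g_i(w),\qquad F(w)=\mathbb E\,g(w;\xi).$$
We use $|\cdot|$ for Euclidean and operator norms. Throughout, $\varepsilon\in(0,1/10]$ is fixed and $k=\lceil40/\varepsilon\rceil+2$. Running time counts real arithmetic operations, random draws, $d\times d$ eigendecompositions, and evaluations of partial derivatives of $g$.

**Definition 1 (ARSC, after [1]).** $G$ satisfies ARSC at a critical point $w^*$ with parameters $(\alpha,\gamma)$ if $\nabla^2G(w)\succeq\alpha I$ whenever $|w-w^*|\le\gamma$.

**Definition 2.** Let $L\ge\max(d,2)$. The pair $(g,\mathcal P)$ is *$L$-regular* if $g(\cdot;\xi)\in C^{k+2}(\mathbb R^d)$ and the following hold for some $R\le L$, where $\mathbb B=\{|w|\le R+1\}$.

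1. *Smoothness.* On $\mathbb B$, the function $g(\cdot;\xi)$ and its derivatives up to order $k+2$ have norm at most $L$.
2. *Confinement.* If $|w|\ge R$, then $g(w;\xi)\ge g(0;\xi)+1$.
3. *Fluctuation.* If $w\in\mathbb B$, $|v|=1$, $|\nabla F(w)|\le1/L$ and $|\nabla^2F(w)v|\le1/L$, then $v\cdot\nabla g(w;\xi)$ has standard deviation at least $1/L$.

*Remark 1.* Condition 3 permits flat directions. It only asks that the examples disagree about the slope along them. Some such condition is necessary, since otherwise $\mathcal P$ could be a point mass on an arbitrary objective.

**Definition 3.** A loss $r:\mathbb R\to\mathbb R$ is a *smooth robust loss* if it is nonincreasing, and it and each of its derivatives are bounded. It is *centered* if $\psi=-r'$ satisfies $z\psi'(z)\le\psi(z)/2$ for all $z$.

Both losses of [1] are centered.

- The Reversed Gompertz Loss $r(z)=\exp(-e^{c^*z})$, with $c^*>0$, has $z\psi'/\psi=c^*z(1-e^{c^*z})\le0$.
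- The Smooth Ramp Loss $r(z)=(1-s^*)/(1+e^{\alpha_*(z+\beta_*)})$ has $z\psi'/\psi=-\alpha_*z\tanh(\alpha_*(z+\beta_*)/2)\le(\alpha_*\beta_*)^2/8$. It is centered when $|\alpha_*\beta_*|\le2$, which covers all three parameter choices in [1].

### 3.2 The Algorithm

We use the parameters
$$M=\lfloor n^{\varepsilon/20}\rfloor,\quad B=M^4,\quad b=\Big\lfloor\frac n{M^{30}}\Big\rfloor,\quad\omega=\frac{\sqrt b}n,\quad s=\frac{M^{17}}n,\quad\mu=\frac\omega{M^2},\quad h=\frac\mu{M^2}.$$

**Blocks.** The first $n_0=n-Bb$ examples form the *base*, and $\bar G$ is the average of their $g_i$. Divide the remaining examples into groups $I_1,\dots,I_B$ of size $b$. The *real blocks* are
$$X_j=\frac1n\sum_{i\in I_j}(g_i-\bar G),\qquad\text{so that}\qquad G=\bar G+\sum_{j=1}^BX_j.$$
A *synthetic block* is a random function
$$Y=\frac\omega{\sqrt{n_0}}\sum_{i\le n_0}Z_i\,(g_i-\bar G),$$
where the $Z_i$ are fresh independent standard normal variables.

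**Readings.** A *reading* of a block at $u$ is its degree-$k$ Taylor polynomial at the point of $(Md)^{-1}\mathbb Z^d$ nearest to $u$, computed after adding fresh $N(0,s^2)$ noise to each partial derivative of order $0,\dots,k$. Let $\mathcal N_u$ be the law of a reading of a synthetic block at $u$. Given the base, this is a centered Gaussian law that we can sample.

The algorithm keeps $B$ blocks in $B$ slots. The *model at $u$* is $\bar G$ plus one reading at $u$ of each current block.

**Coarse descent.** The routine $\mathrm{Coarse}(w)$ repeatedly makes one of the following moves, as long as one of them lowers $\bar G$ by at least $M^{-4}$:

- a jump to $0$;
- a step of length $M^{-2}$ against $\nabla\bar G$;
- a step of length $1/M$, in either direction, along a least eigenvector of $\nabla^2\bar G$.

**Local search.** For a function $f$ and a point $p$, let $H=\nabla^2f(p)$ and let $v$ be a unit least eigenvector of $H$. The *trial moves* are a step of length $1/n$ against $\nabla f(p)$, the steps $\pm\sqrt\mu\,v$, and, if $H\succeq\mu I$, the *probes*
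$$\tfrac\mu3H^{-1/2}(\pm e_i\pm e_j\pm e_l),\qquad1\le i,j,l\le d.$$
Here $e_1,\dots,e_d$ is the standard basis. Every trial move has length at most $\sqrt\mu$.

The routine $\mathrm{Local}(u,f^\circ,\Pi)$ draws $\tau'$ uniformly from $\{1,\dots,n^2\}$. It sets $\Pi_{\tau'}=\Pi$ and generates backwards
$$\Pi_{j-1}=(1-h)\Pi_j+\sqrt{2h-h^2}\,\Pi_j',\qquad\Pi_j'\sim\mathcal N_u\text{ independent}.$$
Starting from $p_0=p_0'=u$, it does the following for $j=1,\dots,\tau'$, with $f_j=f^\circ+\Pi_j$.

1. Let $p$ minimize $f_j$ over $\{u,p_{j-1},p'_{j-1}\}$.
2. While $|p-u|<1/M$ and some trial move lowers $f_j$ by at least $n^{-2}$, make that move. Call the resulting point $p_j$.
3. If $|p_j-u|<1/M$, set $p_j'=p_j+\sqrt\mu\,v$, where $v$ is the least eigenvector at $p_j$. Otherwise set $p_j'=p_j$.

The output is $w=p_{\tau'}$. For $f=f^\circ+\Pi$, it satisfies $f(w)\le f(u)$ and $|w-u|\le2/M$. We call it *certified* if $|w-u|<1/M$ and $\nabla^2f(w)\succeq\mu I$. At a certified point, no trial move lowers $f$ by $n^{-2}$.

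> **Algorithm 1: Initialization by Resampling**
>
> **Input:** the examples, and a point $w_{\rm init}$ of norm at most $R$ that may depend on the first half of them.
>
> 1. Fill all slots with synthetic blocks. Set $u_0=u_0'=\mathrm{Coarse}(w_{\rm init})$.
> 2. Draw $\tau$ uniformly from $\{1,\dots,n\}$, and independent uniform slots $j_1,\dots,j_\tau$.
> 3. For $t=1,\dots,\tau$:
>    - Refill slot $j_t$. Use the real block $X_{j_t}$ if this is the slot's last refill, and a fresh synthetic block otherwise.
>    - Build a model at each of $u_0,u_{t-1},u'_{t-1}$. Let $u_t$ be the point whose own model gives it the least value.
>    - Write that model as $f^\circ+\Pi$, where $\Pi$ is the reading of the new block. Set $w_t=\mathrm{Local}(u_t,f^\circ,\Pi)$ and $u_t'=\mathrm{Coarse}(w_t)$.
> 4. Fail if $w_\tau$ is not certified or some slot was never refilled. Otherwise let $H$ be the Hessian of the last chosen model at $w_\tau$. Starting from $w_\tau$, apply $w\leftarrow w-H^{-1}\nabla G(w)$ for $\lceil2\log_2n\rceil$ steps.
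>
> **Output:** the resulting point $w^{(0)}$.

### 3.3 Convergence Analysis

**Theorem 1.** *There is $C=C(\varepsilon)$ with the following property. Let $(g,\mathcal P)$ be $L$-regular, let $n\ge L^C$, and put $\alpha=n^{-1/2-\varepsilon}$. With probability at least $1-n^{-\varepsilon/40}$, Algorithm 1 stops within $n^7$ operations, and $G$ has a local minimizer $w^*$ such that:*

*(a) $G$ satisfies ARSC at $w^*$ with parameters $(\alpha,\alpha/L)$.*

*(b) $|w^{(0)}-w^*|\le n^{-2}$. After $j$ further iterations of step 4, the distance is at most $2^{-j}$.*

*(c) $G(w^*)\le G(w_{\rm init})+n^{-1/2}$.*

*(d) Consider SGD with independent uniform indices $i_t$,*
$$w^{(t+1)}=w^{(t)}-\frac{\nabla g_{i_t}(w^{(t)})}{\alpha(t+n^3)}.$$
*The event $\mathcal E$ that it never leaves the ball in (a) has conditional probability at least $1-n^{-1/2}$. For all $T\ge1$,*
$$\mathbb E\big[(G(w^{(T)})-G(w^*))\mathbf 1_{\mathcal E}\big]\le\frac{L^3n^{1+2\varepsilon}}{2T}.$$

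Part (c) lets us start from the output of any other learner and essentially keep its objective value.

### 3.4 Robustness Analysis

We now specialize to the objective of [1],
$$g(w;x,y)=r(y\,w\cdot x)+\tfrac\lambda2|w|^2,\qquad|x|\le1,\quad y\in\{-1,1\},\quad0<\lambda\le1.\tag{1}$$
For this objective, the fluctuation condition holds automatically.

**Theorem 2.** *Let $r$ be a centered smooth robust loss. There is $c=c(r,\varepsilon)$ such that, for **every** distribution of $(x,y)$, the problem (1) is $L$-regular with $L=\max(d,c\lambda^{-5})$. Hence Theorem 1 applies once $n$ exceeds a fixed polynomial in $d$ and $1/\lambda$.*

*If $\eta\le\Pr(y=1\mid x)\le1-\eta$ almost surely, the same holds for every smooth robust loss, centered or not, with $L=\max(d,c\lambda^{-5}\eta^{-1/2})$.*

The first statement needs no margin, density or noise model. The labels may be clean, or flipped with arbitrary instance-dependent probabilities.

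## 4 Limits of the Guarantee

The next theorem shows that independent sampling is essential and that the curvature exponent cannot be improved.

**Theorem 3.** *Consider (1) with the Smooth Ramp Loss and the parameters $(s^*,\alpha_*,\beta_*)=(-0.7,3,-0.15)$ of [1].*

*(a) For some $\lambda$ and some two-point training set, $G$ has a single critical point, and its Hessian vanishes there.*

*(b) Given a rational training set, a rational $\lambda$, and $j$ in unary, it is PLS-hard to find a point within $2^{-j}$ of a local minimizer of $G$. This holds with $\lambda=\Omega(d^{-2})$, and with $n$ larger than any prescribed polynomial in $d/\lambda$.*

*(c) For some $\lambda$ and some distribution with $d=2$, with probability tending to one, every local minimizer of $G$ has least Hessian eigenvalue $\mathcal O(\sqrt{\log n/n})$.*

Hardness of empirical risk minimization usually transfers to distribution-free learning by sampling from the hard training set. Theorems 2 and 3(b) show that exact local minimization behaves differently. A polynomially large independent sample from any hard training set is, with high probability, an easy instance.

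## 5 Conclusions

For robust linear classification with enough independent examples, local strong convexity need not be assumed. It can be secured in polynomial time under every distribution, at the optimal scale $n^{-1/2}$ up to a factor $n^{\varepsilon}$. SGD then converges at rate $\mathcal O(1/T)$.

The exponent $C(\varepsilon)$ is very large and we have not optimized it, so Algorithm 1 establishes tractability and is not yet a practical method. We make no claim of global optimality or of classification accuracy. It remains open whether SGD from a standard initialization enjoys the same guarantee.

## Supplementary Materials

### A Proof of Theorem 1

#### A.1 Preliminary estimates

Write $a\lesssim a'$, or $a=\tilde O(a')$, if $|a|\le(L\log n)^ca'$ for a constant $c$ depending only on $\varepsilon$. We choose $C$ last, so that each of the finitely many factors $(L\log n)^c$ below is at most $M^{1/10}$. Note that $M^{200}\le n\le M^{k-2}$.

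Let $\|f\|$ be the largest norm on $\mathbb B$ of $f$ and its derivatives up to order $k+1$. The ball $\mathbb B$ has a $1/n$-net whose size has logarithm $\tilde O(1)$. Gaussian tail bounds on this net, together with Taylor's theorem, give the following estimates. Each holds in expectation, and also outside an event of probability $n^{-10}$.

- **(E1)** A synthetic block, or a reading of one, has norm $\tilde O(\omega)$. A sum of $B$ independent synthetic blocks has norm $\tilde O(\sqrt B\omega)$.
- **(E2)** Let $G_t$ be $\bar G$ plus the blocks present in round $t$, real or synthetic. Within distance $2/M$ of $u$, the model at $u$ differs from $G_t$ by $\tilde O(Bs)$ in value, gradient and Hessian.

For (E2), each block contributes noise $\tilde O(s)$ and a Taylor remainder $\tilde O(M^{1-k})=\tilde O(1/n)$.

Every output $u$ of Coarse has $\bar G(u)<\bar G(0)+1$, so $|u|<R$. Its other moves also fail, so Taylor's theorem gives
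$$|\nabla\bar G(u)|\lesssim M^{-2},\qquad\nabla^2\bar G(u)\succeq-\tilde O(1/M)I.\tag{2}$$

**Lemma 1.** *With probability at least $1-1/n$, the base has the following property. Suppose that $|w|\le R+1/2$, $|v|=1$, $0<t\le2/M$, and*
$$|\nabla\bar G(w)|\le\frac1{2L},\qquad|\nabla^2\bar G(w)v|\le\frac1{2L}.$$
*Then $Y(w+tv)-Y(w)$ has standard deviation at least $\omega t/(4L)$. The same holds for a reading of $Y$ at $u$, if both points are within $2/M$ of $u$.*

*Proof.* Apply Hoeffding's inequality on the net. Uniformly on $\mathbb B$, the base's mean gradient, mean Hessian and gradient covariance are within $\tilde O(n^{-1/2})$ of their population values. By the fluctuation condition, the numbers $v\cdot\nabla g_i(w)$, $i\le n_0$, have empirical standard deviation at least $1/(2L)$.

The standard deviation in the lemma is $\omega$ times the empirical standard deviation of
$$g_i(w+tv)-g_i(w)=t\,v\cdot\nabla g_i(w)+O(Lt^2).$$
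Passing to Taylor polynomials changes these numbers by $\tilde O(t/n)$. Independent noise only increases the variance. ∎

In A.3 we condition on a base with this property.

#### A.2 Near-ties are rare

**Lemma 2.** *Let $f^\circ$ be a fixed continuous function on $\mathbb B$. Let continuous functions $f_t$ and points $p_t,p_t'\in\mathbb B$ be adapted to a filtration $(\mathcal F_t)$. Assume:*

1. *$f_{t+1}=f_t-A_t+\Xi_t$, where $\mathbb E[A_t\mid\mathcal F_t]=\beta(f_t-f^\circ)$ with $\beta\ge0$, and $\Xi_t$ is a centered Gaussian function independent of $(\mathcal F_t,A_t)$.*
2. *$\mathbb E\sup|f_t-f^\circ|\le\Omega$.*
3. *$f_{t+1}(p_{t+1})\le\min\{f_{t+1}(p_t),f_{t+1}(p_t')\}+\Delta_t$, where $\mathbb E\Delta_t\le\Delta$.*

*Put $D_t=f_t(p_t')-f_t(p_t)$. Let $\sigma_t$ be the standard deviation of $\Xi_t(p_t')-\Xi_t(p_t)$ given $\mathcal F_t$. Call time $t$ **$\theta$-tied** if either $D_t\le-\theta$, or both $D_t\le\theta$ and $\sigma_t\ge6\theta$. Then*
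$$\frac1T\sum_{t=1}^T\Pr(t\text{ is }\theta\text{-tied})\le\frac1\theta\Big(3\beta\Omega+\Delta+\frac{2(\sup|f^\circ|+\Omega)}T\Big).$$

*Proof.* Let $S_t=\sup|f_t-f^\circ|$. Staying at $p_t$ gives
$$\mathbb E[f_{t+1}(p_t)\mid\mathcal F_t]\le f_t(p_t)+\beta S_t.$$
Choosing the better of the two points saves $(f_{t+1}(p_t)-f_{t+1}(p_t'))_+$. By Jensen's inequality in $A_t$, the conditional expectation of this saving is at least
$$\mathbb E_Z(\sigma_tZ-D_t)_+-2\beta S_t,\qquad Z\sim N(0,1).$$
The first term is always nonnegative. It is at least $\theta$ at a tied time, because $6/\sqrt{2\pi}-1>1$. Therefore
$$\mathbb Ef_{t+1}(p_{t+1})\le\mathbb Ef_t(p_t)+3\beta\Omega+\Delta-\theta\Pr(t\text{ is }\theta\text{-tied}).$$
Summing over $t$ proves the lemma. ∎

#### A.3 The run with synthetic blocks only

We apply Lemma 2 at two scales. At the fine scale, it excludes small curvature.

**Lemma 3.** *Fix $u$ with $|u|<R$ and $f^\circ$ with $\|f^\circ-\bar G\|\le1/M$. If $\Pi\sim\mathcal N_u$, the probability that Local returns an uncertified point $w$ with $|w-u|<1/M$ is $\tilde O(1/M)$.*

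*Proof.* The stationary Gaussian autoregression is reversible. We may therefore regard $(\Pi_j)$ as running forwards and stopped at the independent time $\tau'$. Lemma 2 applies with $\beta=h$, $\Omega\lesssim\omega$, $\Delta=0$ and $T=n^2$.

By (E1), $\|\Pi_j\|\le1/M$ except with probability $n^{-10}$. Assume this. Suppose also that $|p_j-u|<1/M$ and that $\nabla^2f_j(p_j)$ has least eigenvalue $\ell<\mu$, with eigenvector $v$.

The gradient move has failed, so $|\nabla f_j(p_j)|\lesssim1/n$. The eigenvector moves have failed, so the two differences $f_j(p_j\pm\sqrt\mu v)-f_j(p_j)$ are each at least $-n^{-2}\ge-\mu^2$. Their sum is $\ell\mu+\tilde O(\mu^2)$, since the odd Taylor terms cancel. Hence
$$|\ell|\lesssim\mu,\qquad D_j\lesssim\mu^2.$$

It follows that $|\nabla\bar G(p_j)|$ and $|\nabla^2\bar G(p_j)v|$ are $\tilde O(1/M)$. Lemma 1 now gives
$$\sigma_j\ge\frac{\sqrt h\,\omega\sqrt\mu}{4L}=\frac{M\mu^2}{4L}.$$
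Thus $j$ is $\theta$-tied for $\theta=M\mu^2/(24L)$. Since $h\omega=\mu^2$, Lemma 2 bounds the probability that $\tau'$ is tied by $\tilde O(1/M)$. ∎

At the coarse scale, Lemma 2 shows that the search rarely reaches the boundary of its ball.

**Lemma 4.** *If every refill in Algorithm 1 uses a synthetic block, then $w_\tau$ is certified with probability $1-\tilde O(1/M)$.*

*Proof.* In this run, $\tau$ is independent of the process. In each round, the three candidate points and the readings of the old blocks are independent of the new block. Apply (E1) and Lemma 3 to each candidate, as if Local were run on all three. By a union bound, it remains only to bound $\Pr(|w_\tau-u_\tau|\ge1/M)$.

Apply Lemma 2 to the functions $G_t$ and the points $u_t,u_t'$, with $f^\circ=\bar G$. Here $\mathcal F_t$ records the first $t$ rounds, $A_t$ is the removed block, and $\Xi_t$ is the new block. The slot is uniform, so $\beta=1/B$. Also $\Omega\lesssim\sqrt B\omega$ by (E1), $\Delta\lesssim Bs$ by (E2), and $T=n$.

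For $\theta=\omega/(24LM)$, the probability that $\tau$ is $\theta$-tied is therefore
$$\lesssim\frac{\omega/\sqrt B+Bs+1/n}{\omega/M}\lesssim\frac1M.$$

Suppose that (E1) and (E2) hold in round $t$ and that $|w_t-u_t|\ge1/M$. We show that $t$ is tied. Local does not increase the model, so
$$G_t(w_t)\le G_t(u_t)+\tilde O(Bs),\qquad\bar G(w_t)\le\bar G(u_t)+\tilde O(n^{-1/2}).$$
If Coarse moves $w_t$, then $D_t\le-M^{-4}+\tilde O(n^{-1/2})\le-\theta$.

Otherwise $u_t'=w_t$ and $D_t\le\theta$. Let $v$ be the unit vector in the direction of $w_t-u_t$, and let $\bar H=\nabla^2\bar G(u_t)$. Taylor's theorem and (2) give $v^\top\bar Hv\le\tilde O(1/M)$. By (2), adding $\tilde O(1/M)I$ to $\bar H$ gives a positive semidefinite matrix $A$. The inequality $|Av|^2\le|A|\,v^\top Av$ then yields $|\bar Hv|\lesssim M^{-1/2}$. So Lemma 1 applies at $u_t$ and gives $\sigma_t\ge6\theta$. ∎

#### A.4 Real blocks look synthetic

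Let $J=\lceil2B\log n\rceil$. Let $N\lesssim M^4$ be the number of coefficients in $3J$ readings.

**Lemma 5.** *With probability at least $1-1/n$, the base has the following property. Consider any procedure that knows the base and takes at most $3J$ adaptive readings of one block, at points of norm at most $R$. Its output distributions for a real block and for a synthetic block are within total variation distance $\tilde O(M^{-5})$.*

*Proof.* Let $\mathcal Q$ be the finite set of pairs consisting of a grid point in $\mathbb B$ and a partial derivative of order at most $k$. Then $\log|\mathcal Q|\lesssim1$. Let $\phi(\xi)\in[-L,L]^{\mathcal Q}$ list these derivatives of $g(\cdot;\xi)$. Write $m,\Sigma$ for its population mean and covariance, and $\hat m,\hat\Sigma$ for their empirical versions on the base.

Multiply all answers by $n$. The procedure then queries $N$ coordinates of a random vector $V$, each with fresh $N(0,\nu^2)$ noise, where $\nu=M^{17}$. For a real block,
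$$V=b(m-\hat m)+\sum_{i=1}^b(\phi(\xi_i')-m),$$
where the $\xi_i'$ are independent of the base. For a synthetic block, $V\sim N(0,b\hat\Sigma)$. By conditioning on its other randomness, we may assume that the procedure is deterministic.

*Step 1: removing adaptivity.* An answer sequence $a\in\mathbb R^N$ determines the query sequence $q=q(a)\in\mathcal Q^N$. Given $V$, the density of $a$ is the product of the $N(V_{q_i},\nu^2)$ densities at $a_i$. Averaging over $V$ shows that the transcript density at $a$ equals the *nonadaptive* density of $V_q+N(0,\nu^2I)$ at $a$, for $q=q(a)$.

Suppose that $V$ is Gaussian. Each answer is then conditionally Gaussian given the earlier ones, and the standardized residuals are independent standard normals. Their sum of squares is the squared Mahalanobis norm of $a$ for the nonadaptive law indexed by $q(a)$. This squared norm is therefore $\chi^2_N$. It exceeds $K^2:=2N+6\log n$ with probability at most $n^{-2}$. We obtain the following principle.

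> (∗) Let $V$ be Gaussian. Suppose that, for every fixed $q$, the nonadaptive density for $V'$ is at least $1-\delta$ times that for $V$ on the Mahalanobis ball of radius $K$. Then the adaptive transcripts are within total variation distance $\delta+n^{-2}$.

*Step 2: replacing the summands.* We replace the $b$ centered summands by independent $N(0,\Sigma)$ vectors, one at a time. Suppose that $j$ have been replaced. Condition on the summands after the $(j+1)$st, so that they contribute only a deterministic shift.

Fix $q$, and put
$$C_j=j\Sigma_q+\nu^2I,\qquad U=C_j^{-1/2}(\phi(\xi)-m)_q,\qquad A=\mathbb EUU^\top.$$
Then $|U|\le\kappa:=2L\sqrt N/\nu$, and $K\kappa\lesssim M^{-13}$. Moreover $\operatorname{tr}A\le\kappa^2$, and $\operatorname{tr}A\le N/j$ if $j\ge1$.

Subtract the shift and multiply by $C_j^{-1/2}$. The relevant Mahalanobis ball now lies inside $\{|\zeta|\le2K\}$. On this set, the two densities relative to $N(0,I)$ are
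$$\mathbb Ee^{U\cdot\zeta-|U|^2/2}=1+\tfrac12(\zeta^\top A\zeta-\operatorname{tr}A)+O(K^3\mathbb E|U|^3)$$
and
$$\det(I+A)^{-1/2}e^{\zeta^\top A(I+A)^{-1}\zeta/2}=1+\tfrac12(\zeta^\top A\zeta-\operatorname{tr}A)+O(K^4(\operatorname{tr}A)^2).$$
Both are at least $1/2$, and both error terms are $O(K^3\kappa\operatorname{tr}A)$. Apply (∗) and sum over $j<b$. The total cost of the replacements is
$$O(K^3\kappa N\log n)+bn^{-2}\lesssim N^3/\nu+1/n\lesssim M^{-5}.$$

*Step 3: the estimated mean and covariance.* It remains to compare $N(b(m-\hat m),b\Sigma)$ with $N(0,b\hat\Sigma)$. Fix $q$, and define $U$ as above with $j=b$. Every coordinate of $U$, and every product of two coordinates, is bounded by $1$ and has second moment at most $1/b$.

Apply Bernstein's inequality to the base averages of these quantities, with a union bound over all $q\in\mathcal Q^N$. With probability at least $1-1/n$, all deviations are $\tilde O(\sqrt{N/(bn)}+N/n)$. Since $bN\le n$, for every $q$,
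$$\big|C_b^{-1/2}\,b(\hat m-m)_q\big|+\big|C_b^{-1/2}\,b(\hat\Sigma-\Sigma)_q\,C_b^{-1/2}\big|\lesssim N^{3/2}\sqrt{b/n}\lesssim M^{-9}.$$
On the Mahalanobis ball, the logarithm of the ratio of the two Gaussian densities is therefore $\tilde O(K^2M^{-9})=\tilde O(M^{-5})$. A last application of (∗) completes the proof. ∎

We now transfer Lemma 4 to the actual algorithm. Except with probability $J/n+Be^{-J/B}\lesssim1/M$, we have $\tau\ge J$ and every slot is refilled during the last $J$ rounds. Fix such a schedule, and a base satisfying Lemmas 1 and 5.

Up to the certification test, each real block is accessed only through at most $3J$ readings. The real blocks are conditionally independent, so Lemma 5 lets us replace them by synthetic blocks one at a time. The total cost is $\tilde O(BM^{-5})=\tilde O(1/M)$.

By Lemma 4, in the actual run $w_\tau$ is certified and $G_\tau=G$ with probability $1-\tilde O(1/M)$.

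#### A.5 From a certified point to an exact minimizer

Let $w=w_\tau$ be certified, with model Hessian $H\succeq\mu I$, and write $|p|_H=\sqrt{p^\top Hp}$. Since $n^{1/4}\ge M^{50}$,
$$Bs/\mu^{3/2}\lesssim M^{46.5}n^{-1/4}\le M^{-3.5}.$$
Thus (E2) and the failure of the trial moves give, for every probe $p$,
$$|\nabla G(w)|\le\frac{\mu^{3/2}}{M^2},\qquad|\nabla^2G(w)-H|\le\frac{\mu^{3/2}}{M^2},\qquad G(w+p)\ge G(w)-\mu^2.\tag{3}$$
The last inequality holds because the model error varies by only $\tilde O(Bs\sqrt\mu)$ along a probe.

*Parts (a) and (b).* Let $\mathcal T=\nabla^3G(w)$. Each probe has $|p|_H\le\mu$ and $|p|\le\sqrt\mu$, and its negative is also a probe. Taylor's theorem and (3) therefore give $|\mathcal T[p,p,p]|\lesssim\mu^2$.

Apply the polarization identity
$$48\,\mathcal T[a_1,a_2,a_3]=\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\mathcal T\Big[\Big(\sum_i\sigma_ia_i\Big)^{\otimes3}\Big]$$
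to the vectors $\frac\mu3H^{-1/2}e_i$. It shows that $\mathcal T$ has norm $\tilde O(1/\mu)$ with respect to $|\cdot|_H$.

Consider the ellipsoid $\mathcal K=\{w+p:|p|_H\le\mu/M\}$. On it,
$$\big|H^{-1/2}(\nabla^2G(w+p)-H)H^{-1/2}\big|\lesssim\frac{\sqrt\mu}{M^2}+\frac{|p|_H}\mu+\frac{|p|^2}\mu\lesssim\frac1M.$$
The left side is thus at most $1/2$. Hence $w'\mapsto w'-H^{-1}\nabla G(w')$ is a $1/2$-contraction on $\mathcal K$ in $|\cdot|_H$. By (3), it moves the center by at most $\mu/M^2$, so it maps $\mathcal K$ into itself.

Its fixed point $w^*$ is a critical point of $G$, and the contraction gives (b). Also $\nabla^2G(w^*)\succeq\frac\mu2I\succeq2\alpha I$. The Hessian is $L$-Lipschitz, which gives (a).

*Part (c).* Since $G$ is convex on $\mathcal K$, we have $G(w^*)\le G(w_\tau)$. The point $u_0$ is a candidate in the last round, so (E2) gives $G(w_\tau)\le G(u_0)+\tilde O(Bs)$. Also $\bar G(u_0)\le\bar G(w_{\rm init})$. Finally, Hoeffding's inequality on the net gives
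$$\sup_{\mathbb B}|G-\bar G|\lesssim\sqrt{Bb}/n\le n^{-1/2}M^{-13}$$
with probability at least $1-1/n$. Together these bounds give (c).

*Part (d).* Put $\eta_t=1/(\alpha(t+n^3))$ and $E_t=|w^{(t)}-w^*|^2$. While the iterate is in the ball,
$$\mathbb E[E_{t+1}\mid w^{(t)}]\le(1-2\alpha\eta_t)E_t+\eta_t^2L^2.$$
Thus $E_t+L^2\sum_{j\ge t}\eta_j^2$, stopped at exit, is a nonnegative supermartingale. Its initial value is at most $3L^2/(\alpha^2n^3)$. By the maximal inequality, the exit probability is at most $3L^4/(\alpha^4n^3)\le n^{-1/2}$.

The same recursion gives, by induction,
$$\mathbb E[E_t\mathbf 1\{\text{no exit up to time }t\}]\le\frac{L^2}{\alpha^2(t+n^3)}.$$
Since $G(w^{(t)})-G(w^*)\le LE_t/2$ in the ball, (d) follows.

*Time and probability.* There are at most $n^3$ stages of Local in total. By (E1) and a union bound, with probability $1-O(1/n)$ all their objectives have norm $\tilde O(1)$. Each stage then makes $\tilde O(n^2)$ moves, each costing $\tilde O(n)$ operations. Each call of Coarse makes $\tilde O(M^4)$ moves. The total cost is $\tilde O(n^6)\le n^7$.

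All failure probabilities sum to $\tilde O(1/M)\le n^{-\varepsilon/40}$. ∎

### B Proof of Theorem 2

Constants in this section depend only on $r$ and $\varepsilon$. Since $r$ is bounded, confinement holds with $1\le R=O(\lambda^{-1/2})$. Smoothness then holds with a constant bound. It remains to verify the fluctuation condition.

The function $\psi=-r'$ is nonnegative and has bounded second derivative. Hence $(\psi')^2\le K^2\psi$, where $K^2=2\sup|\psi''|$.

For $w\in\mathbb B$ and a unit vector $v$, put $a=yx$, $z=w\cdot a$ and $U=\psi(z)(a\cdot v)$. Then
$$v\cdot\nabla g=\lambda w\cdot v-U,\qquad H:=\nabla^2F(w)=\lambda I-\mathbb E[\psi'(z)aa^\top].$$
Suppose that $|\nabla F(w)|$, $|Hv|$ and the standard deviation of $U$ are all at most $\kappa\le\lambda/2$. Since $|a\cdot v|\le1$,
$$\lambda/2\le\mathbb E[\psi'(z)(a\cdot v)^2]\le K\,\mathbb E\sqrt{|U|}\le K\sqrt{\mathbb E|U|}.\tag{4}$$

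First let $r$ be centered. Define $q=\psi'/\psi$ where $\psi>0$ and this ratio has absolute value at most $\kappa^{-1/2}$. Set $q=0$ elsewhere. Then $zq(z)\le1/2$ and $|\psi'-q\psi|\le K^2\sqrt\kappa$.

We have $\lambda w\cdot v=\mathbb EU+O(\kappa)$ and $|\mathbb E[zq(z)(U-\mathbb EU)]|=O(R\sqrt\kappa)$. Therefore
$$w^\top Hv=\lambda w\cdot v-\mathbb E[z\psi'(z)(a\cdot v)]=\big(1-\mathbb E[zq(z)]\big)\mathbb EU+O(R\sqrt\kappa).$$
The factor in parentheses is at least $1/2$, and $|w^\top Hv|=O(R\kappa)$. Hence $|\mathbb EU|=O(R\sqrt\kappa)$, and so $\mathbb E|U|=O(R\sqrt\kappa)$. By (4), $\kappa=\Omega(\lambda^4/R^2)=\Omega(\lambda^5)$. This excludes $\kappa=1/L$ when $c$ is large.

Now let $r$ be any smooth robust loss, and suppose that $\eta\le\Pr(y=1\mid x)\le1-\eta$. Given $x$, the two possible values of $U$ have opposite signs. Hence $\operatorname{Var}(U\mid x)\ge(\eta/2)\,\mathbb E[U^2\mid x]$, and $\mathbb E|U|\le\kappa\sqrt{2/\eta}$. By (4), $\kappa=\Omega(\lambda^2\sqrt\eta)$, which again excludes $\kappa=1/L$. ∎

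### C Proof of Theorem 3

An instance that appears once with each label contributes the even part of the loss,
$$E(z)=\frac{r(z)+r(-z)}2=0.85\Big(1+\frac{\sinh0.45}{\cosh3z+\cosh0.45}\Big).$$
Put $\lambda_0=-E''(0)\in(0,1)$ and $Q(z)=E(z)-E(0)+\lambda_0z^2/2$.

Let $t=\cosh3z-1$. Then $\sinh(3z)/(3z)\le1+t/3$, and $1+\cosh0.45\le3$. Differentiating $E$ gives
$$\frac{Q'(z)}z\ge\lambda_0\Big(1-\frac{1+t/3}{1+2t/3}\Big)=\Omega(\min(z^2,1)).\tag{5}$$
In particular, $Q(z)=c_4z^4+O(z^6)$ with $c_4>0$.

**Part (a).** Take $d=1$, the examples $(1,1)$ and $(1,-1)$, and $\lambda=\lambda_0$. Then $G=Q+\text{const}$, and the claim follows from (5).

**Part (b).** We reduce from local Max-Cut with nonnegative integer weights $W_{ij}$, which is PLS-complete [9]. We use squared variables, as in [8].

Let $W=1+\sum_{i<j}W_{ij}$ and $\theta=c_0/W^2$, where $c_0$ is a small absolute constant. Give each vertex two variables $u_i,u_i'$, and set
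$$p(u)=\sum_i(u_i^2+u_i'^2-1)^2+\theta\Big(2\sum_{i<j}W_{ij}(u_i^2u_j^2+u_i'^2u_j'^2)+\sum_iu_i^2u_i'^2\Big).$$

*Decoding a cut.* Suppose that $|\nabla p(u)|\le\theta^3$ and $\nabla^2p(u)\succeq-\theta^3I$. Put $\rho_i=u_i^2+u_i'^2$ and $\sigma_i=u_i^2-u_i'^2=\rho_i\cos\varphi_i$.

The radial derivative in pair $i$ is $\sqrt{\rho_i}\,(4(\rho_i-1)+t_i)$, where $0\le t_i=O(\theta W\max_j\rho_j)$. So all $\rho_i\le2$. If $\rho_i\le1/4$, the radial second derivative is at most $-1+O(\theta W)$, which is excluded. Hence $\rho_i=1+O(c_0/W)$.

Up to a function of the $\rho_i$, we have $p=\theta(\sum_{i<j}W_{ij}\sigma_i\sigma_j-\sum_i\sigma_i^2/4)$. Put $Y_i=\rho_i(\sum_jW_{ij}\sigma_j-\sigma_i/2)$. The first two derivatives in $\varphi_i$ give
$$|Y_i\sin\varphi_i|=O(\theta^2),\qquad Y_i\cos\varphi_i+\tfrac12\rho_i^2\sin^2\varphi_i\le O(\theta^2).$$
Multiplying the second relation by $|\sin\varphi_i|$ yields $|\sin\varphi_i|^3=O(\theta^2)$. So $\sigma_i=s_i+O(c_0/W)$ for some signs $s_i$.

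The second relation now gives $s_i\sum_jW_{ij}s_j\le1/2+O(c_0)<1$. The left side is an integer, so it is nonpositive. Thus $(s_i)$ is a locally optimal cut.

*Realizing $p$ by a training set.* Number the variables $1,\dots,d$. The quartic part of $p$ is $\sum_au_a^4+\sum_{a<a'}c_{aa'}u_a^2u_{a'}^2$, where the $c_{aa'}$ are nonnegative and have row sums at most $3$. Use the identity
$$12u_a^2u_{a'}^2=(u_a+u_{a'})^4+(u_a-u_{a'})^4-2u_a^4-2u_{a'}^4.$$
It gives $p(u)=\sum_{j=1}^m(a_j\cdot u)^4-2|u|^2+\text{const}$ with $m\le d^2$. The $a_j$ have bounded norm, and they include a multiple of each coordinate vector of length at least $0.8$.

Let $S=m^{-1}\sum_ja_ja_j^\top$. Choose a rational $\lambda\in[\lambda_0/(8m),\lambda_0/(4m)]$. Let $\tau=\theta^3/(2d)^{C'}$ for a large constant $C'$. Define $A\succ0$ by
$$\lambda A^{-2}=\lambda_0S-(4c_4\tau^2/m)I.$$
The training set consists of the instances $x_j=Aa_j$, each with both labels. Since $a_j^\top S^{-1}a_j\le m$, we have $|x_j|^2\le1/2$.

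In the coordinates $u=Aw/\tau$, the objective $G$ is a constant plus a positive multiple of
$$P(u)=\sum_j\frac{Q(\tau\,a_j\cdot u)}{c_4\tau^4}-2|u|^2.$$
By (5), $u\cdot\nabla P\ge|u|^2$ outside a ball of radius $O(d)$. Inside that ball, the gradient and Hessian of $P$ are within $\theta^3/2$ of those of $p$.

For any instances in the unit ball, all critical points of $G$ satisfy $|w|\le\sup|r'|/\lambda$. Rounding the $x_j$ to polynomially many bits changes the gradient and Hessian of $P$ by less than $\theta^3/2$ on this region. So every local minimizer for the rounded training set meets the decoding conditions. Polynomially many bits of it determine the signs $s_i$.

Finally, repeating all examples equally often increases $n$ without changing $G$.

**Part (c).** Let $x$ be uniform on the unit circle, let $y$ be an independent fair sign, and take $\lambda=\lambda_0/4$. Then $F$ is radial and $\nabla^2F(0)=-(\lambda_0/4)I$.

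All critical points of $G$ lie in a fixed disc. With probability tending to one, the gradient and Hessian of $G-F$ are $O(\sqrt{\log n/n})$ on this disc. Every local minimizer $w$ of $G$ then has $|w|=\Omega(1)$ and $|\nabla F(w)|=O(\sqrt{\log n/n})$.

Since $F$ is radial, its second derivative in the direction perpendicular to $w$ has absolute value $|\nabla F(w)|/|w|$. The second derivative of $G$ in that direction is therefore $O(\sqrt{\log n/n})$. ∎
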